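# A Short Proof of Bayesian Inconsistency under Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the inconsistency theorem stated informally by Grünwald [2006]. The model is built from countably many classifiers, the best of which has risk $\mu_0\in(0,1/2)$, and the prior has sufficiently heavy polynomial tails. For each $\mu_1$ strictly between $\mu_0$ and the binary entropy $H(\mu_0)$, we give a distribution under which the risk of the Bayes classifier tends to $\mu_1$ almost surely. If $\mu_1<H(\mu_0)/2$, Grünwald's own distribution works for all these priors. Beyond that, our distribution depends on the order of the prior masses. For priors with still heavier tails, the posterior moves to distributions whose Kullback-Leibler divergence from the truth tends to infinity. Where our statement is narrower than a literal reading of the informal one, we prove that this reading is false.

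## 1 Introduction

Theorem 1 of Grünwald [2006] asserts that under a misspecified model, Bayes may converge to a suboptimal classification risk (part a), may do worse than a coin toss (part b), and may move arbitrarily far from the truth in Kullback-Leibler (KL) divergence (part c). We derive all three parts from one counting lemma and the fact that the Bayes classifier is a weighted vote.

- For (a), many independent bad voters each outweigh the good one. Bessel's inequality then leaves the good one without influence.
- For (b), we arrange that each voter has a vanishing share of the weight. Chebyshev's inequality then determines the vote.
- Part (c) takes one application of Markov's inequality.

Part (a) is proved exactly as announced. Parts (b) and (c) each need two qualifications. In (b), the common risk of the bad classifiers differs from the limiting risk, and the true distribution depends on the order of the prior masses. In (c), the limit $\beta\to\infty$ is obtained for tails heavier than every summable power, and the exceptional mass is $2^{-\varepsilon_m m}$, with $\varepsilon_m\to0$ as slowly as desired.

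Sections 2 and 3 give the setting, and Section 4 contains the theorem and its entire proof. Section 5 shows that none of the four qualifications can simply be dropped, and discusses earlier work.

## 2 General Setting: Bayes as a Weighted Vote

Logarithms are to base 2. We use two facts about the binary entropy:
$$\max_\theta \theta^e(1-\theta)^{n-e}=2^{-nH(e/n)},\qquad H(x)>2x\quad(0<x<\tfrac12).\tag{1}$$

**Classification Models** Given $\{0,1\}$-valued classifiers $c_0,c_1,\dots$ and $\theta\in(0,1/2)$, let $p_{j,\theta}(y\mid x)$ equal $\theta$ if $y\ne c_j(x)$, and $1-\theta$ otherwise. These distributions form the model $\mathcal M$. If $c_j$ makes $e_j$ mistakes on a sample of size $m$, the likelihood is
$$L_j(\theta)=\theta^{e_j}(1-\theta)^{m-e_j}.$$
This is equation (3) of Grünwald [2006], which we take as defining his model. The logistic parameter is $\beta=\ln((1-\theta)/\theta)$.

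A *prior* is a product $\pi\times\nu$ on pairs $(j,\theta)$, where $\pi_0>0$ and $\nu$ gives positive mass to every open subinterval of $(0,1/2)$. This covers both the continuous and the rational-valued priors on $\beta$ in that paper. Put
$$z_j=\pi_j\int L_j\,d\nu,\qquad w_j=\pi_j\int(1-2\theta)L_j\,d\nu,\qquad Z=\sum_j z_j,\qquad W=\sum_j w_j.$$
Then $0\le w_j\le z_j\le\pi_j$, and $c_j$ has posterior mass $z_j/Z$. The *MAP classifier* maximizes $z_j$. With $s_j=2c_j-1$, the predictive distribution satisfies $2p_{\rm Bayes}(1\mid x)-1=\sum_jw_js_j(x)/Z$. So the *Bayes classifier*, written as a sign, is
$$f=\operatorname{sgn}\sum_jw_js_j,\qquad \operatorname{sgn}0=1.$$

**Underlying Distributions** The data are i.i.d. from $P^*$. Let $R_j=P^*(c_j(X)\neq Y)$, and let $R_{\rm Bayes}$ be the risk of the Bayes classifier given the sample. By (1) and the strong law of large numbers, almost surely
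$$z_j\le2^{-mH(R_j)+o(m)}\quad\text{for each fixed }j.\tag{2}$$
The KL divergence is
$$D(p^*\|p_{j,\theta})=R_j\log\frac1\theta+(1-R_j)\log\frac1{1-\theta}-H(Y\mid X),\tag{3}$$
which increases with $R_j$. Suppose that $R_0=\mu_0\in(0,1/2)$ and that the other classifiers have a common larger risk. Then $\tilde p=p_{0,\mu_0}$ is the unique KL-optimal element of $\mathcal M$, and $D(p^*\|\tilde p)\le H(\mu_0)$. Every $p_{j,\theta}$ with $j\ge1$ is worse by a fixed margin, in both risk and divergence.

## 3 Specific Setting: 'easy', 'hard' and 'malignant' examples

**The Model $\mathcal M$** We use Grünwald's step functions on $[0,1]$. For $x=0.b_1b_2\dots$ in binary, $c_j(x)=1$ exactly when $b_{j+1}=b_{j+2}$. Also, $c_j(1)=1$ for all $j$.

Any output sequence $(c_j(x))_{j\ge0}$ with infinitely many zeros, together with a first digit $b_1$, determines a point $x$. We may therefore specify $X$ by prescribing the outputs and tossing an independent fair coin for $b_1$. Independent fair outputs make $X$ uniform.

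**The Prior** For $\alpha>0$, an *$\alpha$-prior* is a prior with $\pi_j>j^{-1-\alpha}$ for all large $j$.

**The True Distribution $P^*$** Fix an integer $r\ge1$ and $\rho\in(0,1/2)$. For $j\ge1$, place $c_j$ in *group* number $\lceil j^{1/r}\rceil$. Each example has one of three types.

- *Easy* (probability $1-\gamma-\lambda$): $(X,Y)=(1,1)$, so every classifier is right.
- *Hard* (probability $\gamma$): each group is right or wrong as a whole, according to a fair coin, and $c_0$ errs with probability $u$.
- *Malignant* (probability $\lambda$): each $c_j$ with $j\geq1$ is right with probability $\rho$, and $c_0$ errs with probability $v$.

In the last two cases $Y$ is a fair coin, and all the coins are independent. Given $0<\mu_0<1/2$, we use two choices of parameters.

*Scenario A*, for $\mu_0<\mu_1<H(\mu_0)/2$. Take $\lambda=0$, $r=1$, $\gamma=2\mu_1$ and $u=\mu_0/\gamma$. On hard examples, $X$ is uniform and $Y$ is $c_0(X)$, flipped independently with probability $u$. This is exactly Grünwald's $P^*_{\gamma,\eta}$, with $\eta=\ln((1-u)/u)$. We have $R_0=\mu_0$, and $R_j=\mu_1$ for $j\ge1$.

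*Scenario B*, for $\mu_0<\mu_1<H(\mu_0)$. By (1) we can pick $\tau$ with
$$\max\{\mu_1,2\mu_0\}<\tau<\min\{\mu_0+\mu_1,H(\mu_0)\}.$$
Take $\gamma=2(\tau-\mu_1)$ and $\lambda=2\mu_1-\tau$. Both are positive, and
$$\gamma+\lambda=\tau,\qquad \gamma/2+\lambda=\mu_1.$$
Take $u=1/2$ and $v=(\mu_0-\gamma/2)/\lambda\in(0,1/2)$. Then $R_0=\mu_0$, and $R_j=\gamma/2+\lambda(1-\rho)>\tau/2>\mu_0$ for $j\geq1$. On hard examples, $Y$ is now independent of $X$. We choose $r$ and $\rho$ in the proof.

## 4 Results

Asymptotic statements hold with $P^*$-probability 1. *Eventually* means for all large $m$, and *exponentially small* means eventually at most $2^{-cm}$ for some $c>0$.

**Theorem 1.** *Let $0<\mu_0<1/2$.*

**(a)** *Let $\mu_0<\mu_1<H(\mu_0)/2$ and $2\mu_1(1+\alpha)<H(\mu_0)$. In Scenario A, for every $\alpha$-prior, the posterior mass of $c_0$ is exponentially small and $R_{\rm Bayes}\to\mu_1$.*

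**(b)** *Let $\mu_0<\mu_1<H(\mu_0)$. There are $r,\rho,\alpha$ such that both conclusions of (a) hold in Scenario B for every $\alpha$-prior with $\pi_j=O(1/j)$, and so for every nonincreasing one. For any other $\alpha$-prior they hold after permuting the roles of $c_1,c_2,\dots$ in $P^*$.*

**(c)** *In Scenario A, for each $t\in(0,1/2)$ there is an $\alpha>0$ such that, for every $\alpha$-prior and every $J$, the posterior mass outside $\{j>J,\ \theta<t\}$ is exponentially small.*

*Suppose further that the prior is an $\alpha$-prior for all $\alpha>0$, and let $\varepsilon_m\downarrow0$. Then there are sets $\mathcal P_m\subset\mathcal M$, eventually of posterior mass at least $1-2^{-\varepsilon_mm}$, on which the infima of $j$, of $\beta$ and of $D(p^*\|p)$ all tend to infinity.*

**(d)** *In the setting of (a), the MAP classifier eventually has risk $\mu_1$. For every prior and every $P^*$ with $R_0=\mu_0$, it eventually has risk below $1/2$.*

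For $\mu_0$ near $1/2$, part (b) gives limiting risks arbitrarily near 1. An example of a prior for the second half of (c) is $\pi_j\propto1/((j+2)\log^2(j+2))$.

In proving (a)–(c) we condition on the sequence of types. The numbers of hard and malignant examples in the sample are $h=\gamma m+o(m)$ and $\ell=\lambda m+o(m)$. By *Markov's bound* we mean that nonnegative variables $U_m$ eventually satisfy $U_m\le m^2EU_m$. This follows from Markov's inequality and the Borel-Cantelli lemma.

**Counting Perfect Classifiers** Call $c_j$ *perfect* if $e_j=0$. For $j\ge1$ this has probability
$$q=2^{-h}\rho^\ell=2^{-\kappa m+o(m)},\qquad\text{where }\kappa=\gamma+\lambda\log(1/\rho).$$

**Lemma 2.** *In both scenarios, for every $\alpha$-prior,*
$$W\ge2^{-(1+r\alpha)\kappa m-o(m)}.\tag{4}$$
*In Scenario A, eventually at least $m^2/2$ of the individual weights $w_j$, $j\ge1$, satisfy this same bound.*

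*Proof.* Let $n=\lceil m^2/q\rceil$, and let $K$ count the perfect classifiers among $c_1,\dots,c_{n^r}$. Different groups are independent, and each group involved has at most $rn^{r-1}$ members. Thus $EK=n^rq$ and $\operatorname{Var}K\le rn^{2r-1}q$. Chebyshev's inequality gives
$$P(K<n^rq/2)\le\frac{4r}{nq}\le\frac{4r}{m^2},$$
so eventually $K\ge n^rq/2\ge m^2/2$.

Every fixed classifier eventually errs, so eventually the tail condition applies to all $K$ of these and gives $\pi_j\ge n^{-r(1+\alpha)}$. Moreover, $\int(1-2\theta)(1-\theta)^md\nu=2^{-o(m)}$, because the integral is at least $(1-2t)(1-t)^m\nu((0,t))$ for every $t\in(0,1/2)$. So each of the $K$ weights is at least $n^{-r(1+\alpha)}2^{-o(m)}$, which for $r=1$ is the second claim. Their sum is at least $qn^{-r\alpha}2^{-o(m)}$, which is (4). ∎

**Classification Loss** *Proof of (a).* Here $(1+r\alpha)\kappa=2\mu_1(1+\alpha)<H(\mu_0)$. By (2) and Lemma 2, $z_0/Z$ is exponentially small, and eventually $w_j>z_0\ge w_0$ for at least $m^2/2$ indices $j$.

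Fix such a sample and draw a new hard example. The $s_j$ are then independent fair signs. Let $\chi_j=E[fs_j]$. Since $f$ is nondecreasing in $s_0$, we have $\chi_0\ge0$. If $w_j>w_0$, then with $T=\sum_{k\ne0,j}w_ks_k$,
$$\chi_j-\chi_0=\tfrac12E\big[\operatorname{sgn}(T+w_j-w_0)-\operatorname{sgn}(T-w_j+w_0)\big]\ge0.$$
The $s_j$ are orthonormal, so Bessel's inequality gives
$$\tfrac12m^2\chi_0^2\le\sum_j\chi_j^2\le Ef^2=1.$$
The vote is right on easy examples. On hard ones, $2Y-1$ is $s_0$ times an independent sign of mean $1-2u$. Therefore
$$R_{\rm Bayes}=\tfrac\gamma2\big(1-(1-2u)\chi_0\big)=\mu_1-(\mu_1-\mu_0)\chi_0\to\mu_1.\qquad∎$$

*Proof of (b).* It suffices to treat $\pi_j=O(1/j)$. Otherwise, before defining $P^*$, renumber $c_1,c_2,\dots$ so that the finitely many of mass zero come first and the rest follow in nonincreasing order of mass. This gives $\pi_j=O(1/j)$. It also preserves the tail condition: for large $j$, all the positive masses among the original $\pi_1,\dots,\pi_j$ exceed $j^{-1-\alpha}$.

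By (1), $(1-\lambda)H\big(\frac{\gamma/2}{1-\lambda}\big)>\gamma$. So we can fix $a\in(0,\gamma/2)$ with
$$G:=\lambda+(1-\lambda)H\Big(\frac a{1-\lambda}\Big)>\tau,$$
and then $r$ with $1/\sqrt r<\gamma/2-a$. Since $\kappa\to\tau$ as $\rho\uparrow1/2$, we can then fix $\rho$ and $\alpha$ with
$$(1+r\alpha)\kappa<\min\{G,H(\mu_0)\}<1.\tag{5}$$

We claim that $\max_jw_j/W\to0$. By (2), (4) and (5), $z_0/W$ is exponentially small. This covers $j=0$ and proves the assertion about the posterior. For $j>2^m$ we have $w_j\le\pi_j=O(2^{-m})=o(W)$.

The classifiers with $1\le j\le2^m$ lie in only $\lceil2^{m/r}\rceil$ groups. Hoeffding's [1963] inequality states that $P(\mathrm{Bin}(h,\frac12)\le h/2-x)\le e^{-2x^2/h}$. With $x=m/\sqrt r$ this is at most $e^{-2m/r}$, which remains summable after multiplication by the number of groups. So eventually each of these classifiers errs on at least $am$ hard examples. By (1),
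$$L_j(\theta)\le\theta^{am}(1-\theta)^{m-\ell-am}M_j(\theta)\le2^{-(G-\lambda)m+o(m)}M_j(\theta),$$
where $M_j$ is the likelihood of the malignant examples alone. Now
$$EM_j(\theta)=\big(\rho(1-\theta)+(1-\rho)\theta\big)^\ell\le2^{-\ell}.$$
Markov's bound for $\sum_{j\ge1}\pi_j\int M_j\,d\nu$ therefore gives $\sum_{1\le j\le2^m}w_j\le2^{-Gm+o(m)}=o(W)$. This proves the claim.

On a new malignant example, the margin $\sum_jw_js_j(X)(2Y-1)$ is a sum of independent terms. Its mean is $-(1-2\rho)W+o(W)$, and its variance is at most $W\max_jw_j=o(W^2)$. By Chebyshev's inequality, the vote is wrong with probability tending to 1. On hard examples it is wrong with probability $1/2$, and on easy ones never. Hence $R_{\rm Bayes}\to\lambda+\gamma/2=\mu_1$. ∎

**KL-divergence** *Proof of (c).* Choose $\alpha$ with
$$(1+\alpha)\gamma<\min\Big\{H(\mu_0),\ \gamma+(1-\gamma)\log\frac1{1-t}\Big\}.$$
For $j\ge1$ we have $EL_j(\theta)=2^{-h}(1-\theta)^{m-h}$. By Markov's bound, eventually
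$$\sum_{j\ge1}\pi_j\int_{\theta\ge t}L_j\,d\nu\le m^22^{-h}(1-t)^{m-h}.$$
Since $\mu_0<\mu_1<1/2$, (2) gives $\sum_{j\le J}z_j\le2^{-mH(\mu_0)+o(m)}$. By (4), both sums are exponentially small relative to $Z\geq W$. This is the first assertion.

For the second, take $\mathcal P_m=\{j>k_m,\ \theta<1/k_m\}$, where $k_m\le m$ is the largest positive integer for which this set has posterior mass at least $1-2^{-\varepsilon_mm}$. Every fixed integer $k\ge3$ eventually qualifies, so $k_m\to\infty$. By (3), the divergence on $\mathcal P_m$ is at least $\mu_1\log k_m-1$. ∎

**The MAP Classifier** *Proof of (d).* The proof of (a) found indices with $z_j>z_0$, which gives the first assertion.

Now let $P^*$ be arbitrary with $R_0=\mu_0$, and let $1-2^{-H(\mu_0)}<\mu\le1/2$. If $R_j\ge\mu$, then
$$EL_j(\theta)=\big(R_j\theta+(1-R_j)(1-\theta)\big)^m\le(1-\mu)^m.$$
Integrating over arbitrarily small intervals around $\mu_0$ shows that $w_0\ge2^{-mH(\mu_0)-o(m)}$. By Markov's bound, eventually
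$$\sum_{j:\,R_j\ge\mu}z_j\le m^2(1-\mu)^m<w_0\le z_0.\tag{6}$$
Take $\mu=1/2$. ∎

The same proof covers joint maximization over $(j,\beta)$ when $\beta$ has a bounded positive density. The supremum of $L_j$ occurs at $\min\{e_j/m,1/2\}$, which takes at most $m+1$ values. So replacing integrals by suprema costs only a factor $O(m)$ in (6).

## 5 Relevance and Related Work

**Why the Qualifications Are Needed** The following is not used in the proof of Theorem 1. Items (i) and (ii) refute the literal readings of part (b), and items (iii) and (iv) those of part (c).

**Proposition 3.** *Let $R_0=\mu_0\in(0,1/2)$.*

*(i) If $R_j=\mu_1>1-2^{-H(\mu_0)}$ for all $j\ge1$, the Bayes classifier eventually equals $c_0$.*

*(ii) For every such $P^*$ with $R_0=\mu_0$, whatever the other risks, and every $\alpha>0$, there is an $\alpha$-prior under which, with positive probability, $R_{\rm Bayes}<1/2$ infinitely often. So no single $P^*$ gives a limit $\mu_1>1/2$ for all $\alpha$-priors.*

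*(iii) In Scenario A, let $\pi_j\propto(j+1)^{-1-\alpha'}$ with $0<\alpha'<\alpha$. This is an $\alpha$-prior, yet for some $t>0$ the posterior mass of $\{\theta<t\}$ tends to 0.*

*(iv) There is no $c>0$ such that, for every $t>0$, the posterior mass of $\{\theta\ge t\}$ is eventually at most $2^{-cm}$.*

*Proof.* (i) By (6) with $\mu=\min\{\mu_1,1/2\}$, eventually $c_0$ outweighs all other voters together.

(ii) We draw the prior at random. Fix $0<\alpha'<\alpha$ and $1/(1+\alpha')<\sigma<1$. Let the $\xi_j$ be i.i.d. and independent of the data, with $P(\xi_j>x)=x^{-\sigma}$ for $x\ge1$. For positive numbers $d_j$,
$$P\Big(\sum_jd_j\xi_j\ge1\Big)\le\sum_jE\min\{d_j\xi_j,1\}\le\frac{\sum_jd_j^\sigma}{1-\sigma}.$$
By scaling, $\sum_j(j+1)^{-1-\alpha'}\xi_j$ is almost surely finite. Normalizing its terms gives an $\alpha$-prior.

Given a sample, $w_j\propto d_j\xi_j$ with constants $d_j$, which we scale so that $\sum_jd_j^\sigma=(1-\sigma)/2$. The events $\{d_j\xi_j>1>\sum_{k\ne j}d_k\xi_k\}$ are disjoint and have probabilities at least $d_j^\sigma/2$. So for each $m$, one voter outweighs all the others together with probability at least $(1-\sigma)/4$. By Fatou's lemma and Fubini's theorem, for some fixed $\alpha$-prior this happens infinitely often with positive probability. By (6), such a voter eventually has risk below $1/2$.

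(iii) Condition on the types. Since $\gamma H(\varepsilon/\gamma)/H(\varepsilon)\to1$ as $\varepsilon\downarrow0$, we can fix $\varepsilon\in(0,\gamma/2)$ with
$$F:=(1+\alpha')\gamma\big(1-H(\varepsilon/\gamma)\big)+H(\varepsilon)<(1+\alpha')\gamma.$$
The events $e_j=\lfloor\varepsilon m\rfloor$, $j\ge1$, are independent and have probability $q'=2^{-m\gamma(1-H(\varepsilon/\gamma))+o(m)}$. Except with probability $e^{-m}$, one of the first $\lceil m/q'\rceil$ occurs. Integrating near $\theta=\varepsilon$ gives $Z\ge2^{-Fm-o(m)}$.

Choose $\sigma$ slightly above $1/(1+\alpha')$, and then $t$ small, so that both $\gamma(1-\log(1+t^\sigma))/\sigma$ and $\mu_0\log(1/t)$ exceed $F$. Subadditivity of $x^\sigma$ gives
$$E\Big(\sum_{j\ge1}\pi_jt^{e_j}\Big)^\sigma\le\Big(\frac{1+t^\sigma}2\Big)^h\sum_j\pi_j^\sigma,$$
and the last sum is finite. Markov's bound and $e_0=\mu_0m+o(m)$ now yield $\sum_{j\ge0}\pi_jt^{e_j}=o(Z)$. Finally, $L_j(\theta)\le t^{e_j}$ for $\theta<t$.

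(iv) If $\theta<t\le\theta'\le2t<1/2$, then $L_j(\theta')\ge(1-2t)^mL_j(\theta)$. So the posterior odds of $\{\theta\ge t\}$ are at least $\nu([t,2t])(1-2t)^m$. Take $t$ small. ∎

**Related Work** The closest work is Grünwald and Langford [2004, 2007]. We take three ideas from them: easy and hard examples, the comparison of $c_0$ with a perfect classifier, and the plan of spreading the posterior over classifiers that err slightly more than half the time on some examples.

Their 2004 proof establishes the MAP statement with tuned Chernoff bounds, and integrates out $\theta$ by a Laplace approximation. For the Bayes classifier it changes the distribution and omits the passage from the posterior to the risk of the vote. The proof of (a) above needs no Chernoff bound, no Laplace approximation and no change of distribution, and it completes that passage in a few lines. The groups let the same lemma give (b), almost surely and for polynomial tails. This comparison refers to the 2004 text; we have not checked it against the proofs in the longer 2007 version.

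Zhu and Srebro [2025] identify $1-2^{-H(\mu_0)}$, the threshold in (6), as the worst limiting risk of two-part MDL. Zhu, Ohannessian, and Srebro [2026] extend that analysis to classifiers drawn at random from a PAC-Bayes or Bayes posterior. These results concern the risk of a selected or sampled classifier, which does not determine the risk of the vote.

The $\chi_j$ are the parameters of Chow [1961]. That they are ordered like the weights and have squares summing to at most 1 is standard for threshold functions; see O'Donnell [2014] for background. The resulting bound is a form of the Littlewood-Offord inequality of Erdős [1945]. Two-level randomness, fractional moments and domination by a single term are familiar from random energy models [Derrida 1985].

Grünwald [2006] also states an upper bound on the Bayes risk (his Theorem 2) and results on the log score of the predictive distribution (his Theorem 4 and the remarks before it). Those are separate results and are not treated here.
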